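# Decentralized Online Optimization with Replay of Separately Observed Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ nodes whose convex losses mix an oblivious adversarial part, of weight $\beta$, with a stochastic part whose mean is smooth and shared by all nodes. Earlier bounds on the dynamic regret contain the noise term $\sqrt{n(1+D)T}$, where $D$ is the path length of the comparator. We remove $D$ from this term when each node observes its own sample separately from its adversarial loss, and stored samples remain unbiased. With one gossip step per round, no exchange of samples, and the gradient, noise, smoothness and diameter bounds treated as constants, the regret is

$$\mathcal O\Big(n\beta\sqrt{(1+D)T}+\sqrt{nT}+n\sqrt{(1+D)\log(eT)/(1-\rho)}\Big),$$

where $1-\rho$ is the spectral gap. The first two terms are optimal on every connected network.

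We also determine the computation that this requires. For a time-invariant stochastic loss, $k$ sample gradients per node and round, and sufficiently large $T$ and dimension, the minimax regret is $\Theta\big(n\beta\sqrt{(1+D)T}+\sqrt{nT(1+D/k)}\big)$. If only the sum of the two parts is observed, $D$ cannot be removed in general.

## 1 Notations and assumptions

We work in the model of [Draft, 2018]. In round $t$, node $i\in[n]$ picks $\mathbf x_{i,t}$ in a compact convex set $\mathcal X\subset\mathbb R^d$ and is charged by

$$f_{i,t}(\mathbf x;\xi_{i,t})=\beta g_{i,t}(\mathbf x)+(1-\beta)h_t(\mathbf x;\xi_{i,t}),\qquad 0<\beta<1.$$

An adversary chooses $g_{i,t}$. The maps $h_t(\cdot\,;\cdot)$ are known to the nodes, but the laws of the samples $\xi_{i,t}$ are not. The dynamic regret of an algorithm $A$ is

$$\mathcal R_T^A=\sum_{i=1}^n\sum_{t=1}^T\mathbb E\big[f_{i,t}(\mathbf x_{i,t};\xi_{i,t})-f_{i,t}(\mathbf x_t^*;\xi_{i,t})\big],$$

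where $\mathbf x_1^*,\dots,\mathbf x_T^*\in\mathcal X$ is any deterministic sequence with $\sum_{t<T}\|\mathbf x_{t+1}^*-\mathbf x_t^*\|\le D$.

**Assumption 1.** *There are positive constants $G,L,R,\sigma$ for which the following hold on $\mathcal X$.*

- *The functions $g_{i,t}$ are fixed in advance and the samples are independent. Every $g_{i,t}$ and every $h_t(\cdot\,;\xi)$ is convex and differentiable.*
- *There are mean functions $h_t(\cdot)$ with $L$-Lipschitz gradients such that, for all $i$ and all $s\le t$,*
$$\mathbb E\,h_t(\mathbf x;\xi_{i,s})=h_t(\mathbf x),\quad \mathbb E\,\nabla h_t(\mathbf x;\xi_{i,s})=\nabla h_t(\mathbf x),\quad \mathbb E\|\nabla h_t(\mathbf x;\xi_{i,s})-\nabla h_t(\mathbf x)\|^2\le\sigma^2.$$
- *$\|\nabla g_{i,t}(\mathbf x)\|^2\le G$, $\|\nabla h_t(\mathbf x)\|^2\le G$ and $\|\mathbf x-\mathbf y\|^2\le R$.*

The second item covers two situations.

1. The mean function does not depend on $t$, although the sample laws may. After appending the time index to each sample, we may write $h_t(\cdot\,;\cdot)=h(\cdot\,;\cdot)$. We call this the *time-invariant* case. The proof in [Draft, 2018] implicitly needs it, because it telescopes $h_t(\bar{\mathbf x}_t)-h_t(\bar{\mathbf x}_{t+1})$. Our $\sigma$ is the largest of the $\sigma_{i,t}$ used there.
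2. The samples are identically distributed and the known maps $h_t$ change arbitrarily.

**Feedback.** After round $t$, node $i$ sees $g_{i,t}$ and $\xi_{i,t}$ separately, and it may store the sample. The DOG algorithm of [Draft, 2018] uses only the gradient of the sum. Theorem 3(iii) shows that our rate is impossible from the sum alone.

**Network.** The nodes form a connected undirected graph. The confusion matrix $\mathbf W$ is doubly stochastic and supported on the edges and the diagonal, with $\rho=\|\mathbf W-\frac1n\mathbf 1\mathbf 1^{\mathrm T}\|<1$. We put $\kappa=1/(1-\rho)$ for $n\ge2$ and $\kappa=0$ for $n=1$.

No path in $\mathcal X$ is longer than $(T-1)\sqrt R$, so we take $0\le D\le(T-1)\sqrt R$. Define

$$B=R+\sqrt R\,D,\qquad K=1+\lfloor D/\sqrt R\rfloor,$$

so that $K\le T$ and $KR\le B\le2KR$. We fix a point $\mathbf x_0\in\mathcal X$, write $\Pi$ for the projection onto $\mathcal X$, and let

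$$\operatorname{prox}_{\psi}(\mathbf y)=\operatorname*{argmin}_{\mathbf x\in\mathcal X}\Big\{\psi(\mathbf x)+\tfrac12\|\mathbf x-\mathbf y\|^2\Big\}.$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

## 2 Algorithm

Before round $t$, node $i$ holds the list $\mathcal S_{i,t}=(\xi_{i,1},\dots,\xi_{i,t-1})$ of size $m_t=t-1$. Let $\Psi_{i,1}=0$ and, for $t\ge2$,

$$\Psi_{i,t}(\mathbf x)=\frac{1-\beta}{m_t}\sum_{\xi\in\mathcal S_{i,t}}h_t(\mathbf x;\xi)+\frac{\lambda_t}2\|\mathbf x-\mathbf x_0\|^2,\qquad \lambda_t=\frac{\sigma}{\sqrt{nRm_t}}.$$

> **Algorithm 1** DOR: Decentralized Online Replay.
>
> **Require:** Step size $\eta$, noise level $\sigma$, matrix $\mathbf W$. Set $\mathbf y_{i,1}=\mathbf x_0$.
>
> **for** $t=1,\dots,T$, at every node $i$, **do**
> 1. Play $\mathbf x_{i,t}=\operatorname{prox}_{\eta\Psi_{i,t}}(\mathbf y_{i,t})$.
> 2. Receive $g_{i,t}$ and $\xi_{i,t}$, and store $\xi_{i,t}$.
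> 3. Compute $\mathbf z_{i,t}=\operatorname{prox}_{\eta\beta g_{i,t}}(\mathbf x_{i,t})$ and send it to the neighbors.
> 4. Set $\mathbf y_{i,t+1}=\sum_j\mathbf W_{i,j}\mathbf z_{j,t}$.

**Theorem 1.** *Let*

$$C_1=8\kappa\sigma\big(\sigma+3L\sqrt R\big)\log(eT),\qquad C_2=2LR\log(eT)+n\sqrt{GR}.$$

*Under Assumption 1, for every $\eta>0$,*

$$\mathcal R_T^{DOR}\le\frac{nB}{\eta}+\frac{\eta n}{2}\big(\beta^2GT+C_1\big)+3\sigma\sqrt{nRT}+C_2.$$

The variance multiplies $\eta\log T$ here, whereas it multiplies $\eta T$ in the bound for DOG. This allows a step size large enough to track the comparator.

**Corollary 1.** *Under Assumption 1, the choice $\eta=\sqrt{2B/(\beta^2GT+C_1)}$ gives*

$$\mathcal R_T^{DOR}\le n\beta\sqrt{2GBT}+3\sigma\sqrt{nRT}+n\sqrt{2BC_1}+C_2.$$

If nodes may also forward samples, the remainder becomes free of $D$ and of the topology.

**Corollary 2.** *Suppose that Assumption 1 holds and all samples are forwarded at one hop per round. Let each node run the one-node version of Algorithm 1 on the samples it has received, with $\eta=\sqrt{2B/(\beta^2GT)}$. On every connected graph,*

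$$\mathcal R_T\lesssim n\beta\sqrt{GBT}+\sigma\sqrt{nRT}+n\sigma\sqrt R\log(en)+nLR+C_2.$$

Algorithm 1 solves two proximal problems exactly in each round. In the time-invariant case, gradients suffice. Let $\tau=\max\{1,2\operatorname{diam}\}$, where $\operatorname{diam}$ is the diameter of the graph. The nodes can compute an exact average in $\tau$ rounds by summing up a breadth-first tree and broadcasting down it.

> **Algorithm 2** DOGR: Decentralized Online Gradient with Replay.
>
> **Require:** A budget $k\ge1$. Let $q$ be the largest power of two with $q\le\min\{k,K\}$, and let $V=\beta^2G+\sigma^2/(nq)$.
>
> For $M=q,2q,4q,\dots$, rounds $M+1,\dots,2M$ form an *epoch*, with step size $\eta=\min\{1/(2L\tau^2),\sqrt{B/(MV)}\}$. Cut the epoch into $q$ *blocks* of $M/q$ rounds. Cut each block into *phases* of $\tau$ rounds, the last possibly shorter.
>
> In each block, start four new copies of the loop below, each with its own $\mathbf y=\mathbf x_0$. Copy $j$ starts in phase $j$, and each stage takes one phase.
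> 1. In each round, node $i$ evaluates $(1-\beta)\nabla h(\mathbf y;\xi_{i,s})$ for the next $q$ indices $s\le M$ that no copy has used in this block.
> 2. The nodes compute the average $\mathbf v$ of these $nq\tau$ gradients.
> 3. Node $i$ sets $\mathbf w_i=\mathbf y$. In each round $t$ of the phase, it plays $\mathbf x_{i,t}=\Pi(\mathbf w_i-\eta\mathbf v)$ and sets $\mathbf w_i\leftarrow\Pi(\mathbf x_{i,t}-\eta\beta\nabla g_{i,t}(\mathbf x_{i,t}))$.
> 4. The nodes compute $\mathbf y\leftarrow\frac1n\sum_i\mathbf w_i$ and return to stage 1.
>
> In rounds $t\le q$, and in the first two phases of each block, all nodes play $\mathbf x_0$.

In each round a node evaluates at most $k$ sample gradients and one gradient of $g_{i,t}$. An edge carries at most two vectors.

**Theorem 2.** *Under Assumption 1, in the time-invariant case,*

$$\mathcal R_T^{DOGR}\lesssim n\beta\sqrt{GBT}+\sigma\sqrt{nT\Big(R+\frac Bk\Big)}+nB\Big(L\tau^2+\tau\sqrt{G/R}\Big)\log(2T).$$

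## 3 Lower bounds and comparison

A *$k$-query algorithm* learns about the samples only through at most $k$ queries per node and round. A query names a point $\mathbf x\in\mathcal X$ and a sample $\xi$ that has already arrived. It returns $h(\mathbf x;\xi)$ and $\nabla h(\mathbf x;\xi)$. Access to past functions $g_{i,t}$ is unrestricted.

**Theorem 3.** *Let $\sigma^2\le G$. There is a domain $\mathcal X\subset\mathbb R^K$ with the following property. For any randomized algorithm $A$, even one whose nodes pool their observations instantly, each applicable bound below holds on some time-invariant instance that satisfies Assumption 1 and $\mathbb E\|\nabla h(\mathbf x;\xi)\|^2\le G$.*

*(i) Always, $\mathcal R_T^A\gtrsim n\beta\sqrt{GBT}+\sigma\sqrt{nRT}$.*

*(ii) If $A$ is a $k$-query algorithm, then $\mathcal R_T^A\gtrsim\min\{\sigma\sqrt{nBT/k},\ nT\beta\sqrt{GR},\ nTLR\}$.*

*(iii) If $A$ observes only the functions $f_{i,t}(\cdot\,;\xi_{i,t})$, then $\mathcal R_T^A\gtrsim\min\{\sigma\sqrt{nBT},\ nT\beta\sqrt{GR}\}$.*

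For large $T$, the first entry attains the minimum in (ii) and the last term of Theorem 2 is negligible. This gives the following.

**Corollary 3.** *Fix a connected graph and $\beta,D,k,G,L,R,\sigma$ with $\sigma^2\le G$. For all sufficiently large $T$, the minimax regret of $k$-query algorithms, over time-invariant instances of Assumption 1 in arbitrary dimension, is within absolute constant factors of*

$$n\beta\sqrt{GBT}+\sigma\sqrt{nT(R+B/k)}.$$

For the rest of this section, treat $G,L,R,\sigma$ as constants. Corollary 1 matches Theorem 3(i) whenever

$$T/\log(eT)\ge\kappa\min\{\beta^{-2},\,n(1+D)\}.$$

Corollary 2 matches it for all $\beta$, all $D$ and all connected graphs once $T\ge n\log^2(en)$. The leading terms compare with earlier work as follows.

| Result | Feedback used | Leading terms |
|---|---|---|
| [Draft, 2018], as stated | gradient of the sum | $n\sqrt{\beta DT}+\sqrt{nDT}$ |
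| [Zhao et al., 2019], smooth $g_{i,t}$ | gradient of the sum | $(n+\sqrt n)\sqrt{(1+D)T/(1-\rho)}$ |
| [Chen et al., 2023], $n=1$, smooth $g_{i,t}$, fixed $h$ | the sum | $(\beta+1)\sqrt{(1+D)T}$ |
| Theorem 2 | separate, $k$ queries | $n\beta\sqrt{(1+D)T}+\sqrt{nT(1+D/k)}$ |
| Corollary 1 | separate, proximal steps | $n\beta\sqrt{(1+D)T}+\sqrt{nT}$ |

The gain can be polynomial in $T$. On a fixed network with $D=\sqrt T$ and $\beta=T^{-1/4}$, DOR has regret $\mathcal O(\sqrt T)$. Every algorithm that sees only the sum, and every one-query algorithm, has worst-case regret $\Omega(T^{3/4})$.

The models of [Zhao et al., 2019] and [Chen et al., 2023] allow unknown changes in the mean, and the table specializes their bounds to our model. The latter paper builds on [Sachs et al., 2022]. In [Wan et al., 2024] each node is charged the global loss, and there the spectral gap must enter the $\sqrt T$ term. The purely stochastic decentralized problem is treated in [Kluger et al., 2026]. Data reuse for tracking recurring means is studied in [Gafni et al., 2026].

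Several of our tools are known. Algorithm 1 uses implicit updates [Kulis and Bartlett, 2010] with a composite term available before the prediction [Joulani et al., 2017]. Its analysis adapts the stability argument for regularized empirical risk [Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010]; see [Le Bars et al., 2023] for stability of decentralized training. The added step is Lemma 2, which bounds the influence of one sample along the whole online trajectory. Algorithm 2 combines restarts [Besbes et al., 2015], distributed minibatches [Dekel et al., 2012] and interleaved copies [Weinberger and Ordentlich, 2002]. Its restarts make old samples independent of the current iterate again.

Our algorithms store all samples, and their tuning uses $D$ and the problem constants. We do not claim that the remainder terms are optimal.

## Appendix

**Proof to Theorem 1:**

*Proof.* For use in Corollary 2, we allow more general lists $\mathcal S_{i,t}$. They may be any nested lists of samples from rounds before $t$, with deterministic indices, disjoint across nodes, and of a common size $m_t$. We require $m_1=0$ and $m_t\ge1$ for $t\ge2$.

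The point $\mathbf x_{i,t}$ is independent of $\xi_{i,t}$, so we may replace $h_t(\cdot\,;\xi_{i,t})$ by $h_t(\cdot)$ in the regret. In round 1 this part costs at most $n\sqrt{GR}$. For $t\ge2$ we add and subtract $\Psi_{i,t}$, whose empirical part is unbiased at the deterministic point $\mathbf x_t^*$. This gives $\mathcal R_T^{DOR}\le n\sqrt{GR}+I_1+I_2+I_3$, where

$$
\begin{aligned}
I_1&=\mathbb E\sum_{i,t}\big[(\beta g_{i,t}+\Psi_{i,t})(\mathbf x_{i,t})-(\beta g_{i,t}+\Psi_{i,t})(\mathbf x_t^*)\big],\\
I_2&=\sum_{t\ge2}\frac{n\lambda_tR}{2}=\frac\sigma2\sum_{t\ge2}\sqrt{\frac{nR}{m_t}},\\
I_3&=\sum_i\sum_{t\ge2}\frac{1-\beta}{m_t}\sum_{\xi\in\mathcal S_{i,t}}\mathbb E\big[h_t(\mathbf x_{i,t})-h_t(\mathbf x_{i,t};\xi)\big].
\end{aligned}
$$

*The term $I_1$.* Let $\psi$ be convex and differentiable, $\mathbf w=\operatorname{prox}_{\eta\psi}(\mathbf y)$ and $\mathbf u\in\mathcal X$. The optimality condition is

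$$\langle\eta\nabla\psi(\mathbf w)+\mathbf w-\mathbf y,\ \mathbf u-\mathbf w\rangle\ge0.\tag{1}$$

Together with convexity, it implies

$$2\eta\big(\psi(\mathbf w)-\psi(\mathbf u)\big)\le\|\mathbf y-\mathbf u\|^2-\|\mathbf w-\mathbf u\|^2-\|\mathbf w-\mathbf y\|^2.\tag{2}$$

We apply (2) to both proximal steps with $\mathbf u=\mathbf x_t^*$, and use

$$\beta\big(g_{i,t}(\mathbf x_{i,t})-g_{i,t}(\mathbf z_{i,t})\big)\le\frac{\eta\beta^2G}2+\frac{\|\mathbf x_{i,t}-\mathbf z_{i,t}\|^2}{2\eta}.$$

The result is

$$I_1\le\frac1{2\eta}\mathbb E\sum_{i,t}\big(\|\mathbf y_{i,t}-\mathbf x_t^*\|^2-\|\mathbf z_{i,t}-\mathbf x_t^*\|^2\big)+\frac{\eta n\beta^2GT}2\overset{①}{\le}\frac{nB}\eta+\frac{\eta n\beta^2GT}2,$$

where ① is Lemma 1.

*The term $I_3$.* Fix a node $i$, and let $\xi$ be the $\ell$-th sample to enter its list. Let $J_{i,\ell}$ be the part of $I_3$ that belongs to this sample. Until (3), sums over $t$ run over the rounds with $m_t\ge\ell$.

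Consider a second run of the whole network, marked by primes, in which $h_t(\cdot\,;\xi)$ is replaced by $h_t(\cdot)$ in every $\Psi_{i,t}$. The adversary is oblivious, so this run is independent of $\xi$. Define

$$\boldsymbol\delta_t=\mathbf x_{i,t}-\mathbf x'_{i,t},\qquad \mathbf p_t=\frac{1-\beta}{m_t}\big(\nabla h_t(\mathbf x'_{i,t})-\nabla h_t(\mathbf x'_{i,t};\xi)\big).$$

Independence gives $\mathbb E\|\mathbf p_t\|^2\le\sigma^2/m_t^2$ and $\mathbb E[h_t(\mathbf x'_{i,t})-h_t(\mathbf x'_{i,t};\xi)]=0$. We expand around $\mathbf x'_{i,t}$, using smoothness of $h_t(\cdot)$ and convexity of $h_t(\cdot\,;\xi)$:

$$J_{i,\ell}\le\mathbb E\sum_t\langle\mathbf p_t,\boldsymbol\delta_t\rangle+\frac L2\,\mathbb E\sum_t\frac{\|\boldsymbol\delta_t\|^2}{m_t}.$$

Put

$$b_t=\frac1{n\lambda_t}=\frac1\sigma\sqrt{\frac{Rm_t}n},\qquad c=4\eta\kappa,\qquad a_t=b_t+c.$$

By Lemma 2, the first expectation is at most $\sigma^2\sum_ta_t/m_t^2$. For the second we separate two kinds of rounds.

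The rounds with $b_t<c$ form an initial segment $\mathcal T$, on which $a_t\le2c$. Lemma 2, applied to this segment, gives $\mathbb E\sum_{t\in\mathcal T}\|\boldsymbol\delta_t\|^2\le4c^2\sigma^2\sum_tm_t^{-2}$. By $\|\boldsymbol\delta_t\|\le\sqrt R$ and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{t\in\mathcal T}\frac{\|\boldsymbol\delta_t\|^2}{m_t}\le\sqrt R\ \mathbb E\sum_{t\in\mathcal T}\frac{\|\boldsymbol\delta_t\|}{m_t}\le2c\sigma\sqrt R\sum_t\frac1{m_t^2}.$$

In the other rounds, $a_t/m_t\le2b_t/m_t\le(2/\sigma)\sqrt{R/(n\ell)}$. Lemma 2 then gives

$$\mathbb E\sum_{t\notin\mathcal T}\frac{\|\boldsymbol\delta_t\|^2}{m_t}\le\frac2\sigma\sqrt{\frac R{n\ell}}\ \mathbb E\sum_t\frac{\|\boldsymbol\delta_t\|^2}{a_t}\le2\sigma\sqrt{\frac R{n\ell}}\sum_t\frac{a_t}{m_t^2}.$$

Hence

$$J_{i,\ell}\le\sum_{t:\,m_t\ge\ell}\frac1{m_t^2}\Big(\sigma^2a_t+Lc\sigma\sqrt R+L\sigma a_t\sqrt{\frac R{n\ell}}\Big).\tag{3}$$

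We sum (3) over $i$ and $\ell$, use $\sum_{\ell\le m}\ell^{-1/2}\le2\sqrt m$, and substitute $a_t=b_t+c$:

$$
\begin{aligned}
I_3&\le\sum_{t\ge2}\Big(\frac{n\sigma^2a_t+nLc\sigma\sqrt R}{m_t}+\frac{2L\sigma a_t\sqrt{nR}}{m_t^{3/2}}\Big)\\
&\le\sum_{t\ge2}\Big(\sigma\sqrt{\frac{nR}{m_t}}+\frac{nc\sigma(\sigma+3L\sqrt R)+2LR}{m_t}\Big).
\end{aligned}
$$

Adding the three terms yields

$$\mathcal R_T^{DOR}\le\frac{nB}\eta+\frac{\eta n\beta^2GT}2+n\sqrt{GR}+\sum_{t=2}^T\Big(\frac{3\sigma}2\sqrt{\frac{nR}{m_t}}+\frac{4\eta n\kappa\sigma(\sigma+3L\sqrt R)+2LR}{m_t}\Big).\tag{4}$$

For $m_t=t-1$ we have $\sum_{t\ge2}m_t^{-1/2}\le2\sqrt T$ and $\sum_{t\ge2}m_t^{-1}\le\log(eT)$, which proves the theorem. □

**Proof to Corollaries 1 and 2:**

*Proof.* Corollary 1 follows by substituting $\eta$ and using $\sqrt{a+b}\le\sqrt a+\sqrt b$.

For Corollary 2, a ball of radius $u-1$ in a connected graph has at least $\min\{u,n\}$ nodes. Before round $t$, a node therefore holds at least that many samples from round $t-u$. Its list has size

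$$m_t\ge\sum_{u=1}^{t-1}\min\{u,n\}\ge\tfrac12(t-1)\min\{t-1,n\}.$$

It follows that $\sum_{t\ge2}m_t^{-1/2}\lesssim\log(en)+\sqrt{T/n}$ and $\sum_{t\ge2}m_t^{-1}\lesssim1+\log(eT)/n$. Apply the one-node case of (4), in which $\kappa=0$, to each node, and add the $n$ bounds. □

**Proof to Theorem 2:**

*Proof.* Let $H=(1-\beta)h(\cdot)$. Fix a block, one copy, and one pass through its loop. The point $\mathbf y$ depends only on samples that this copy used earlier in this block. The samples that form $\mathbf v$ are different ones. Conditionally on $\mathbf y$, the error $\boldsymbol\zeta=\mathbf v-\nabla H(\mathbf y)$ thus has mean zero and $\mathbb E\|\boldsymbol\zeta\|^2\le\sigma^2/(nq\tau)$. So Lemma 3 applies to stage 3 at every node.

Let $P$ be the path length of the comparator inside the block. Its restriction to the rounds played by one copy has path length at most $P$. We sum Lemma 3 over these rounds and over the nodes. We then apply Lemma 1, with the identity matrix inside a phase and $\frac1n\mathbf 1\mathbf 1^{\mathrm T}$ between phases. The regret of the copy is at most $n(R+2\sqrt RP)/(2\eta)$, plus $2\eta nV$ for each round it plays.

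The first two phases of a block cost at most $2\tau n\sqrt{GR}$. An epoch has at most $q$ blocks with four copies each, and $qR\le B$. The regret of an epoch is therefore at most

$$\frac{6nB}\eta+2\eta nMV+2q\tau n\sqrt{GR}\le8n\sqrt{BMV}+12nL\tau^2B+2n\tau B\sqrt{G/R}.$$

There are at most $\log_2(2T)$ epochs, and their values of $\sqrt M$ sum to at most $4\sqrt T$. The first $q$ rounds cost at most $nB\sqrt{G/R}$. Finally,

$$n\sqrt{BTV}\le n\beta\sqrt{GBT}+\sigma\sqrt{nBT/q},\qquad B/q\le2B/k+4R.\qquad□$$

**Proof to Theorem 3:**

*Proof.* Let $r=\sqrt{R/2}$ and $\mathcal X=\{\mathbf x\in\mathbb R^K:\mathbf x\ge0,\ \sum_jx^{(j)}\le r\}$. Split the rounds into $K$ consecutive segments with lengths in $[T/(2K),2T/K]$. A comparator that is constant on each segment has path length at most $(K-1)\sqrt R\le D$. In each construction we bound the average regret over a random instance, so some fixed instance attains the bound.

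We use Le Cam's two-point inequality. If $\Delta_0,\Delta_1\ge0$ and $\Delta_0+\Delta_1\ge\gamma$ pointwise, then for any laws $P_0,P_1$,

$$\tfrac12\big(\mathbb E_{P_0}\Delta_0+\mathbb E_{P_1}\Delta_1\big)\ge\tfrac\gamma2\big(1-\mathrm{TV}(P_0,P_1)\big).\tag{5}$$

It follows by integrating against $\min\{P_0,P_1\}$.

*First term of (i).* This is the block argument of [Zhang et al., 2018]. Take $h=0$ and $g_{i,t}(\mathbf x)=\epsilon_t\sqrt G\,x^{(1)}$, with independent uniform signs $\epsilon_t$. The algorithm has expected loss zero. On each segment, let the comparator be the better of $\mathbf 0$ and $r\mathbf e_1$. A sum of $w$ signs has expected absolute value at least $\sqrt{w/2}$, by Khintchine's inequality. The average regret is thus at least $\frac14n\beta r\sqrt{GKT}\gtrsim n\beta\sqrt{GBT}$.

If $\beta>1/2$, this bound implies all the others, because $\sigma^2\le G$. From now on let $\beta\le1/2$.

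*Second term of (i).* Take $g_{i,t}=0$, $h(\mathbf x;\xi)=\xi x^{(1)}$ and $\xi\sim N(\theta\mu,\sigma^2/2)$, where $\theta$ is a uniform sign and $\mu=\sigma/\sqrt{8nT}$. Then $\mathbb E\xi^2\le\sigma^2$.

The two laws of all samples have Kullback–Leibler divergence $4nT\mu^2/\sigma^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Against the best fixed point, the two instantaneous regrets are $(1-\beta)\mu x^{(1)}$ and $(1-\beta)\mu(r-x^{(1)})$. By (5), the average regret is at least $nT\mu r/8\gtrsim\sigma\sqrt{nRT}$. The worse of the two instances gives (i).

*Part (ii).* Define

$$p=\frac K{8nkT},\qquad\mu=\min\Big\{\beta\sqrt G,\ \frac{\sigma\sqrt p}4,\ \frac{Lr}8\Big\},\qquad\phi(a)=\frac{(a-r/2)_+^2}r.$$

Draw $\theta$ uniformly from $\{0,1\}^K$. A sample consists of independent bits $\xi^{(j)}\sim\mathrm{Bernoulli}(\theta_jp)$. Let

$$h(\mathbf x;\xi)=\frac{2\mu}{(1-\beta)p}\sum_{j=1}^K\xi^{(j)}\phi(x^{(j)}),\qquad\beta g_{i,t}(\mathbf x)=-\mu x^{(j)}\ \text{ on segment }j.$$

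These functions are convex and differentiable. At any point of $\mathcal X$, at most one coordinate exceeds $r/2$, and $0\le\phi'\le1$ on $[0,r]$. Hence $\mathbb E\|\nabla h(\mathbf x;\xi)\|^2\le16\mu^2/p\le\sigma^2$. The gradient of the mean is Lipschitz with constant at most $8\mu/r\le L$. So Assumption 1 holds.

On segment $j$, take the comparator $r\mathbf e_j$ if $\theta_j=0$ and $\frac34r\mathbf e_j$ if $\theta_j=1$. For a play with $x^{(j)}=a$, the instantaneous regret is at least

$$\Delta_0(a)=\mu(r-a)\qquad\text{or}\qquad\Delta_1(a)=\mu\big(\tfrac58r-a+2\phi(a)\big),$$

respectively. Both are nonnegative on $[0,r]$. Their sum is nonincreasing there and equals $\mu r/8$ at $a=r$.

Let $\varepsilon_j$ be the total variation distance between the laws of all plays given $\theta_j=0$ and given $\theta_j=1$. Let $N_j$ count the queries at points with $x^{(j)}>r/2$, so that $\sum_jN_j\le nkT$.

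Couple the two runs by sharing all randomness except the $j$-th bits. They agree unless the run with $\theta_j=0$ queries, at a point with $x^{(j)}>r/2$, a sample whose $j$-th bit is one in the other run. The run with $\theta_j=0$ is independent of those bits. A union bound gives

$$\varepsilon_j\le p\,\mathbb E[N_j\mid\theta_j=0]\le2p\,\mathbb EN_j,\qquad\text{so}\qquad\sum_j\varepsilon_j\le K/4.$$

By (5), the average regret is at least

$$\sum_{j=1}^K\frac{nT}{2K}\cdot\frac{\mu r}{16}(1-\varepsilon_j)\ge\frac3{128}\,nT\mu r.$$

Substituting $\mu$ and using $KR\ge B/2$ proves (ii).

*Part (iii).* Take $h(\mathbf x;\xi)=\xi x^{(1)}$ with $\xi\sim N(0,\sigma^2)$. On segment $j$, let $\beta g_{i,t}(\mathbf x)=\theta_j\mu x^{(1)}$, where the $\theta_j$ are independent uniform signs and $\mu=\min\{\beta\sqrt G,\ \sigma\sqrt{K/(32nT)}\}$.

An observed function reveals only its slope, which has law $N(\theta_j\mu,(1-\beta)^2\sigma^2)$. At most $2nT/K$ slopes depend on $\theta_j$. Flipping $\theta_j$ therefore gives divergence at most $16nT\mu^2/(K\sigma^2)\le1/2$, and total variation distance at most $1/2$. Against the best point for the segment, the two instantaneous regrets are $\mu x^{(1)}$ and $\mu(r-x^{(1)})$. By (5), the average regret is at least $nT\mu r/4$, which proves (iii). □

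**Lemma 1** (Network form of an argument in [Zinkevich, 2003])**.** *Let $\mathbf u_1,\dots,\mathbf u_N\in\mathcal X$ have path length $P$. Let $\mathbf y_{i,s},\mathbf z_{i,s}\in\mathcal X$ satisfy $\mathbf y_{i,s+1}=\sum_j\mathbf W^{(s)}_{i,j}\mathbf z_{j,s}$ for doubly stochastic matrices $\mathbf W^{(s)}$. Then*

$$\sum_{s=1}^N\sum_{i=1}^n\big(\|\mathbf y_{i,s}-\mathbf u_s\|^2-\|\mathbf z_{i,s}-\mathbf u_s\|^2\big)\le n\big(R+2\sqrt RP\big).$$

*Proof.* Jensen's inequality gives $\sum_i\|\mathbf y_{i,s+1}-\mathbf u_s\|^2\le\sum_i\|\mathbf z_{i,s}-\mathbf u_s\|^2$. The diameter bound gives

$$\|\mathbf y_{i,s+1}-\mathbf u_{s+1}\|^2-\|\mathbf y_{i,s+1}-\mathbf u_s\|^2\le2\sqrt R\,\|\mathbf u_{s+1}-\mathbf u_s\|.$$

The sum now telescopes, and its initial term is at most $nR$. □

**Lemma 2.** *In the notation of the proof of Theorem 1, for every $T'\le T$ and every realization of the samples,*

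$$\sum_{t\le T'}\frac{\|\boldsymbol\delta_t\|^2}{a_t}\le\sum_{t\le T'}\langle\mathbf p_t,\boldsymbol\delta_t\rangle\le\sum_{t\le T'}a_t\|\mathbf p_t\|^2,$$

*where the sums run over rounds with $m_t\ge\ell$.*

*Proof.* Let $\mathbf X_t,\mathbf Y_t,\mathbf Z_t\in\mathbb R^{n\times d}$ have rows $\mathbf x_{j,t}-\mathbf x'_{j,t}$, $\mathbf y_{j,t}-\mathbf y'_{j,t}$ and $\mathbf z_{j,t}-\mathbf z'_{j,t}$. In the first round with $m_t\ge\ell$ we have $\mathbf Y_t=\mathbf 0$.

The two runs use the same $\Psi_{j,t}$ for $j\ne i$, while $\nabla\Psi'_{i,t}(\mathbf x'_{i,t})=\nabla\Psi_{i,t}(\mathbf x'_{i,t})+\mathbf p_t$. Write (1) for step 1 of each run, with the output of the other run as $\mathbf u$, and add over both runs and all nodes. Each $\Psi_{j,t}$ is $\lambda_t$-strongly convex, so

$$\eta\lambda_t\|\mathbf X_t\|_F^2+\langle\mathbf X_t-\mathbf Y_t,\mathbf X_t\rangle\le\eta\langle\mathbf p_t,\boldsymbol\delta_t\rangle.$$

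Since $2\langle\mathbf X_t-\mathbf Y_t,\mathbf X_t\rangle\ge\|\mathbf X_t\|_F^2-\|\mathbf Y_t\|_F^2$, this gives

$$(1+2\eta\lambda_t)\|\mathbf X_t\|_F^2\le\|\mathbf Y_t\|_F^2+2\eta\langle\mathbf p_t,\boldsymbol\delta_t\rangle.\tag{6}$$

In step 3 both runs use the same convex functions. The same argument gives $\langle\mathbf Z_t-\mathbf X_t,\mathbf Z_t\rangle\le0$, that is,

$$\|\mathbf Z_t\|_F^2\le\|\mathbf X_t\|_F^2-\|\mathbf Z_t-\mathbf X_t\|_F^2.\tag{7}$$

Let $\mathbf Q=\mathbf I-\frac1n\mathbf 1\mathbf 1^{\mathrm T}$. Then

$$\|\mathbf Y_{t+1}\|_F^2=\|\mathbf W\mathbf Z_t\|_F^2\overset{①}{\le}\|\mathbf Z_t\|_F^2-(1-\rho)\|\mathbf Q\mathbf Z_t\|_F^2\overset{②}{\le}\|\mathbf X_t\|_F^2-\frac{1-\rho}2\|\mathbf Q\mathbf X_t\|_F^2.$$

For ①, $\mathbf W$ preserves the average row and contracts the orthogonal part by $\rho$, and $\rho^2\le\rho$. For ②, use (7) and $\|\mathbf Q\mathbf X_t\|_F^2\le2\|\mathbf Q\mathbf Z_t\|_F^2+2\|\mathbf Z_t-\mathbf X_t\|_F^2$. Together with (6), we obtain

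$$E_t:=\lambda_t\|\mathbf X_t\|_F^2+\frac{1-\rho}{4\eta}\|\mathbf Q\mathbf X_t\|_F^2\le\langle\mathbf p_t,\boldsymbol\delta_t\rangle+\frac{\|\mathbf Y_t\|_F^2-\|\mathbf Y_{t+1}\|_F^2}{2\eta}.\tag{8}$$

The vector $\boldsymbol\delta_t$ is the average row of $\mathbf X_t$ plus row $i$ of $\mathbf Q\mathbf X_t$. By the Cauchy–Schwarz inequality,

$$\|\boldsymbol\delta_t\|^2\le\Big(\frac{\|\mathbf X_t\|_F}{\sqrt n}+\|\mathbf Q\mathbf X_t\|_F\Big)^2\le\Big(\frac1{n\lambda_t}+4\eta\kappa\Big)E_t=a_tE_t.$$

This also holds for $n=1$, where $\mathbf Q=\mathbf 0$. Summing (8) proves the first inequality.

Let $S$ be the middle sum in the statement. The Cauchy–Schwarz inequality and the first inequality give $0\le S\le\big(\sum_ta_t\|\mathbf p_t\|^2\big)^{1/2}S^{1/2}$, which proves the second. □

**Lemma 3.** *Let $\eta\le1/(2L\tau^2)$ and $N\le\tau$. Fix $\mathbf y,\mathbf u_1,\dots,\mathbf u_N\in\mathcal X$ and functions $g_1,\dots,g_N$ as in Assumption 1, and let $f_s=\beta g_s+H$. Let $\mathbf v=\nabla H(\mathbf y)+\boldsymbol\zeta$, with $\mathbb E\boldsymbol\zeta=\mathbf 0$ and $\mathbb E\|\boldsymbol\zeta\|^2\le\sigma^2/(nq\tau)$. Starting from $\mathbf w_1=\mathbf y$, define*

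$$\mathbf x_s=\Pi(\mathbf w_s-\eta\mathbf v),\qquad\mathbf w_{s+1}=\Pi(\mathbf x_s-\eta\beta\nabla g_s(\mathbf x_s)).$$

*Then*

$$\mathbb E\sum_{s=1}^N\big(f_s(\mathbf x_s)-f_s(\mathbf u_s)\big)\le\frac1{2\eta}\mathbb E\sum_{s=1}^N\big(\|\mathbf w_s-\mathbf u_s\|^2-\|\mathbf w_{s+1}-\mathbf u_s\|^2\big)+2\eta NV.$$

*Proof.* Smoothness and convexity of $H$, inequality (2) for $\psi=\langle\mathbf v,\cdot\rangle$, and nonexpansiveness of $\Pi$ with convexity of $g_s$ give, in turn,

$$
\begin{aligned}
H(\mathbf x_s)-H(\mathbf u_s)&\le\langle\mathbf v-\boldsymbol\zeta,\mathbf x_s-\mathbf u_s\rangle+\tfrac L2\|\mathbf x_s-\mathbf y\|^2,\\
2\eta\langle\mathbf v,\mathbf x_s-\mathbf u_s\rangle&\le\|\mathbf w_s-\mathbf u_s\|^2-\|\mathbf x_s-\mathbf u_s\|^2-\|\mathbf x_s-\mathbf w_s\|^2,\\
2\eta\beta\big(g_s(\mathbf x_s)-g_s(\mathbf u_s)\big)&\le\|\mathbf x_s-\mathbf u_s\|^2-\|\mathbf w_{s+1}-\mathbf u_s\|^2+\eta^2\beta^2G.
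\end{aligned}\tag{9}
$$

We have $\|\mathbf x_s-\mathbf y\|\le\sum_{j\le N}\|\mathbf x_j-\mathbf w_j\|+\tau\eta\beta\sqrt G$. Squaring, summing over $s$ and using $L\tau^2\le1/(2\eta)$ gives

$$\frac L2\sum_s\|\mathbf x_s-\mathbf y\|^2\le\frac1{2\eta}\sum_s\|\mathbf x_s-\mathbf w_s\|^2+\frac{N\eta\beta^2G}2.\tag{10}$$

For the noise term we follow the nonsmooth stability argument of [Bassily et al., 2020]. Let $\mathbf x'_s,\mathbf w'_s$ be the deterministic iterates obtained with $\boldsymbol\zeta=\mathbf 0$. Nonexpansiveness of $\Pi$ and monotonicity of $\nabla g_s$ imply

$$\|\mathbf x_s-\mathbf x'_s\|\le\|\mathbf w_s-\mathbf w'_s\|+\eta\|\boldsymbol\zeta\|,\qquad\|\mathbf w_{s+1}-\mathbf w'_{s+1}\|^2\le\|\mathbf x_s-\mathbf x'_s\|^2+4\eta^2\beta^2G.$$

For nonnegative numbers, $\sqrt{(a+b)^2+c^2}\le a+\sqrt{b^2+c^2}$. Induction on $s$ therefore gives $\|\mathbf x_s-\mathbf x'_s\|\le s\eta\|\boldsymbol\zeta\|+2\eta\beta\sqrt{G(s-1)}$. Since $\mathbf x'_s$ and $\mathbf u_s$ are deterministic,

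$$-\mathbb E\langle\boldsymbol\zeta,\mathbf x_s-\mathbf u_s\rangle=-\mathbb E\langle\boldsymbol\zeta,\mathbf x_s-\mathbf x'_s\rangle\le2\eta\tau\,\mathbb E\|\boldsymbol\zeta\|^2+\eta\beta^2G\le\frac{2\eta\sigma^2}{nq}+\eta\beta^2G.\tag{11}$$

Combine the three inequalities in (9), sum over $s$, and insert (10) and (11). The error per round is at most $2\eta\beta^2G+2\eta\sigma^2/(nq)=2\eta V$. □
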